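# Off-Policy Evaluation from Many Logging Policies without Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider off-policy evaluation (OPE) with horizon $H$ and $A$ actions when $K$ known policies are deployed in turn and generate $n$ episodes in total. We show that the value of each policy can be predicted from the logs of its predecessors with average mean-squared error
$$\tilde O\Big(\sqrt{HCA/n}+HCA/K\Big).$$
Here $C$ is the mass of an unknown measure that dominates the transition kernel. One can take $C=d$ in every Markov decision process of rank $d$ and in every partially observed process with $d$ hidden states. The estimator needs no overlap and no class of value functions, weights, models, features or policies. Observations are arbitrary, and policies may be deterministic and history-dependent. The same bound holds for any evaluation policy that is exchangeable with the loggers. The rate is minimax optimal up to logarithms for $n\le HC^3A$. In contrast, estimators that pool the logs and discard the individual loggers need exponentially many episodes in $H$, even when $C=A=3$.

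## 1 Introduction

A treatment protocol, a recommender or a dialogue agent is revised many times, and every version leaves a log. Before the next version is deployed, one would like to know how well it will do. This is off-policy evaluation (OPE), and its data typically come from many logging policies.

Agarwal et al. (2017) asked how such logs should be combined. Kallus, Saito and Uehara (2020) settled the question for contextual bandits at the level of asymptotic variance. Their efficient estimator pools the data, and knowing which logger produced which observation does not lower the efficiency bound. They carried this conclusion over to reinforcement learning (RL), where the estimator requires estimates of the $q$-function and the marginal density ratio. Recent work on multiple loggers refines the weights and the sample allocation (Huh and Seo, 2026; Biswas and Zhu, 2026).

With long horizons and rich observations, obtaining those two estimates is the main difficulty. Polynomial guarantees assume function classes that contain them, and even a correct class for the $q$-function is not enough (Foster et al., 2022; Jia et al., 2024). Importance sampling needs no such class. However, its variance is exponential in the horizon, and it usually has no overlap to work with when policies are deterministic.

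We show that multiple loggers offer a way out, provided they are not pooled. Each logger is a known policy together with a noisy measurement of its value. Under a standard condition on the dynamics, the map from policies to values can be learned from these pairs, however complex the policies and observations are.

We make three contributions. First, we construct an estimator whose sample complexity is nearly linear in the horizon, the number of actions and the rank of the dynamics, and does not depend on the observation space (Section 3). Its guarantee holds on average over any sequence of deployments, and also for a single evaluation policy exchangeable with the loggers. Second, we prove a lower bound that matches the rate over a wide range of sample sizes (Section 4). Third, we show that the sample complexity becomes exponential if the loggers are pooled, or if our condition on transitions is replaced by the corresponding condition on state distributions (Section 5). All proofs are in Appendix B.

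## 2 Background

We first describe the problem and then review the closest results.

### 2.1 Problem Setup

States $s$ lie in a standard Borel space $\mathcal S$, and actions lie in a set $\mathcal A$ of size $A\ge2$. Only a measurable function $o(s)$ of the state is observed. A Markov decision process (MDP) is the case $o(s)=s$. An episode of a policy $\pi$ is generated by
$$s_h\sim P_h(\cdot\mid x_{h-1}),\qquad a_h\sim\pi\big(\cdot\mid o(s_1),a_1,\dots,o(s_h)\big),\qquad h\in[H],$$
where $x_h=(s_h,a_h)$ and $x_0$ is a dummy symbol. The episode ends with a return $R\in[0,1]$. Its conditional mean given the trajectory is $\sum_hr_h(x_h)$, with $r_h\in[0,1]$. The value of $\pi$ is $J(\pi)=\mathbb E_\pi[R]$. The kernels $P_h$ and rewards $r_h$ are unknown.

There are $K$ fixed, known policies $\pi_1,\dots,\pi_K$. The dataset $\mathcal D_k$ contains the observations, actions and returns of $m\ge1$ episodes of $\pi_k$. All $n=Km$ episodes are independent, and we number them in the order of their loggers. Let $\bar R_k$ be the mean return in $\mathcal D_k$.

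An estimator $\hat J_k(\cdot)$ may use $\pi_1,\dots,\pi_{k-1}$ and $\mathcal D_1,\dots,\mathcal D_{k-1}$. We measure its mean-squared error (MSE) on the policy deployed next:
$$\mathrm{Risk}=\frac1K\sum_{k=1}^K\mathbb E\Big[\big(\hat J_k(\pi_k)-J(\pi_k)\big)^2\Big].$$
Every policy is thus evaluated before any of its own data are seen. Some averaging is unavoidable without overlap, since the first policy to try an action cannot be evaluated accurately.

Policies produced by a learning algorithm are covered by conditioning on them, provided the $m$ evaluation episodes of each deployment are withheld from that algorithm.

We make one structural assumption.

**Assumption 1 (Dominated Transitions).** For each $h$ there is a measure $\mu_h$ with $\mu_h(\mathcal S)\le C$ such that $P_h(E\mid x)\le\mu_h(E)$ for all $x$ and all measurable $E$.

The estimator knows $C\ge1$ but not $\mu_h$. This condition is known as pushforward coverability (Amortila et al., 2024). It holds in the following cases.

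- *Rank $d$.* If the measures $P_h(\cdot\mid x)$ span a space of dimension at most $d$ for each $h$, we may take $C=d$. To see this, choose a basis of maximal determinant from their closure. By Cramer's rule every $P_h(\cdot\mid x)$ has coefficients in $[-1,1]$, so the sum of the basis dominates it. This is the barycentric spanner of Awerbuch and Kleinberg (2008).
- *Partial observability with $d$ hidden states.* Let $s$ be the pair of hidden state and observation. The rank is then at most $d$, whatever the emission distributions.
- *Bounded densities.* Transition densities on $[0,1]^p$ that are bounded by $C$ qualify, with no smoothness.

### 2.2 Previous Work and the Need for Function Classes

For a fixed evaluation policy, Jia et al. (2024) show that $2^{\Omega(H)}$ episodes can be necessary even with good coverage and a two-element class containing the $q$-function. Further barriers arise under partial observability (Zhang and Jiang, 2025; Jajoo, 2026). Recent positive results weaken the conditions on the function class but still require one (Li and Jiang, 2026; van der Laan and Kallus, 2026).

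Two works dispense with value, weight and model classes. Dann et al. (2021) evaluate any fixed policy in a time-homogeneous rank-$d$ MDP from uniformly random actions. Their error is of order $(H/d)^{2d}\sqrt{A^{3d}/n}$, which is exponential in the rank.

The closest work is Krishnamurthy, Li and Sekhari (2025). They introduce the *policy emulator*, a small tabular MDP on sampled states that preserves the values of a policy class, and they construct it under pushforward coverage conditions. Their algorithm learns one in block MDPs, using resets both to an exploratory distribution and to previously visited states. We borrow the idea of an emulator. We learn ours from passive logs, with no resets and no policy class, under the averaged criterion above.

Related ideas include random state grids (Rust, 1997) and the representation of an environment as a mixture of deterministic ones (Ng and Jordan, 2000). Harb et al. (2020) study empirically how to predict returns from a policy's actions at a few probe states.

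## 3 Estimation without Function Approximation

We proceed in two steps. We first show that the logs themselves supply a finite class whose convex hull approximates the values of the policies. We then learn over that hull.

### 3.1 A Class of Automata Built from the Logs

Put $\lambda=\log(3K)$ and $W=\lceil3C\lambda\rceil$. An *automaton* $f$ has $H$ layers of $W$ nodes. It specifies:

- a starting node in $[W]\cup\{\bot\}$;
- an episode index in $[n]$ for each node;
- for each node and action, a reward in $\{0,\frac1{Hn},\frac2{Hn},\dots,1\}$ and a successor in $[W]\cup\{\bot\}$. Successors in the last layer are ignored.

To run a policy on $f$, we move through the layers according to its actions. At a node of layer $h$ with index $i$, the policy is shown the step-$h$ observation of logged episode $i$.

At time $k$, the run scores zero if it reaches $\bot$ or a node whose index exceeds $(k-1)m$. Otherwise it scores the sum of its rewards, capped at one. Let $f_k(\pi)\in[0,1]$ be the expected score over the policy's own randomization. It is computable from $\pi$ and $\mathcal D_1,\dots,\mathcal D_{k-1}$.

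The set $\mathcal F$ of automata is fixed before any data are seen. It has $(W+1)\,n^{HW}\{(W+1)(Hn+1)\}^{HWA}$ elements. Hence $D:=\log|\mathcal F|$ satisfies
$$6HC\lambda\le D=O\big(HCA\log^2(2HCn)\big).\tag{1}$$

**Theorem 1 (Approximation).** Under Assumption 1, for any policies $\pi_1,\dots,\pi_K$,
$$\mathbb E\Bigg[\min_{w}\frac1K\sum_{k=1}^K\Big(\sum_{f\in\mathcal F}w(f)f_k(\pi_k)-J(\pi_k)\Big)^2\Bigg]\le6\sqrt{\frac{HC\lambda}n}+\frac{21HC\lambda}K,$$
where $w$ ranges over probability vectors on $\mathcal F$.

The proof writes the environment as an average of deterministic environments, each of which essentially uses only $W$ states per step. The difficulty is that these states must appear in the logs before they are needed, although the loggers are arbitrary and the states within an episode are dependent.

We therefore generate the logs and the deterministic environments from the same Poisson processes. A policy is then unlikely to meet an unlogged state unless it goes where its predecessors rarely went. Assumption 1 limits how often that can happen.

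### 3.2 The Estimator

We apply the exponentiated gradient method of Kivinen and Warmuth (1997) to $\mathcal F$.

**Algorithm 1.** Let $\eta=\min\{2,\sqrt{32mD/K}\}$ and let $w_1$ be uniform on $\mathcal F$. For $k=1,\dots,K$:

1. Output $\hat J_k(\pi)=\sum_fw_k(f)f_k(\pi)$.
2. Observe $\mathcal D_k$ and set $w_{k+1}(f)\propto w_k(f)\exp\{\eta(\bar R_k-\hat J_k(\pi_k))f_k(\pi_k)\}$.

The following is our main result.

**Theorem 2 (Upper Bound).** Under Assumption 1, for any policies $\pi_1,\dots,\pi_K$, Algorithm 1 satisfies
$$\mathrm{Risk}\le10\Big(\sqrt{\frac Dn}+\frac DK\Big),\qquad D=O\big(HCA\log^2(2HCn)\big).$$

With one episode per logger, $\tilde O(HCA/\epsilon^4)$ loggers give risk $\epsilon^2$. With $m\ge\epsilon^{-2}$ episodes each, $\tilde O(HCA/\epsilon^2)$ loggers suffice. No observation needs to occur twice, and no logged action sequence needs to be possible under the policy being evaluated.

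### 3.3 A Single Evaluation Policy

Suppose now that we hold all $K$ logs and wish to evaluate one further policy $\pi^e$. We use
$$\hat J(\pi^e)=\frac1K\sum_{k=1}^K\hat J_k(\pi^e).$$

**Corollary 1.** Suppose Assumption 1 holds, $(\pi_1,\dots,\pi_K,\pi^e)$ is exchangeable, and the logs are generated as in Section 2.1 given these policies. Then
$$\mathbb E\big[(\hat J(\pi^e)-J(\pi^e))^2\big]\le10\big(\sqrt{D/n}+D/K\big).$$

This applies when the policies are independent outputs of any randomized training procedure. It also applies to any $K+1$ fixed policies taken in random order, with the last one held out.

## 4 Optimality

We next ask whether Theorem 2 can be improved. Call a family of estimators *leave-one-out* if the estimate of $J(\pi_k)$ may use all $K$ policies and every dataset except $\mathcal D_k$. This includes the estimators of Section 2.1.

**Theorem 3 (Lower Bound).** There is a universal constant $c>0$ such that the following holds. Let $C\ge3$, $A\ge2$, $H\ge4\log_2C$ and $D_0=HCA$. For all $K,m$ and all leave-one-out estimators, there are an MDP of rank at most $C$ and deterministic policies $\pi_1,\dots,\pi_K$ with
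$$\mathrm{Risk}\ge c\min\Bigg\{1,\ \frac{D_0}K+\min\Big\{\sqrt{\frac{D_0}n},\ \frac{CD_0}n\Big\}\Bigg\}.$$

Suppose that $n\le C^2D_0$ or $K\le mD_0$. Up to logarithmic factors, the minimax risk under Assumption 1 is then
$$\min\Big\{1,\ \sqrt{HCA/n}+HCA/K\Big\}.$$
In particular, the linear dependence on each of $H$, $C$ and $A$ is optimal. The exponent four in $HCA/\epsilon^4$ is also necessary when $C\ge\epsilon^{-2}$.

## 5 Individual vs Pooled Loggers

The pooled approach to OPE treats the logs as a sample from one marginal logging policy. For bandits this costs nothing asymptotically (Kallus et al., 2020). With long horizons and no function class, its cost is exponential.

**Theorem 4 (Pooling Fails).** Let $m=1$ and $K\le\frac14(3/2)^H$. Consider any estimator that depends only on the episodes and on $\pi^e$. There are an MDP with rank three and three actions, and a distribution over deterministic Markov policies, such that the following hold when $\pi_1,\dots,\pi_K,\pi^e$ are drawn independently from it.

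1. Marginally over the loggers, the episodes are iid from the uniform policy.
2. At every step, the state-action density ratio of $\pi^e$ to the uniform policy is at most $9$.
3. The MSE of the estimator is at least $1/7$.

On these same instances, Corollary 1 gives MSE $\tilde O(\sqrt{H/K})$. The only additional information it uses is the policy behind each episode.

One may also ask whether it suffices to dominate the state distributions instead of the transitions. This weaker condition is coverability (Xie et al., 2023). It does not suffice.

**Theorem 5 (Coverability Is Not Enough).** Let $n\le\frac14(3/2)^{H-1}$. For all leave-one-out estimators, there are an MDP with three actions and deterministic Markov policies $\pi_1,\dots,\pi_K$ such that $\mathrm{Risk}\ge1/7$. In this MDP, at each step, one measure of mass $3$ dominates the state distributions of all policies.

## 6 Conclusions and Future Directions

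We showed that logs from many known policies permit long-horizon OPE with no function class and no overlap. The sample complexity is nearly linear in $HCA$, and it becomes exponential in $H$ if the loggers are pooled.

Two questions remain. First, our bounds do not match when both $n>HC^3A$ and $K>mHCA$. Faster rates may be possible there at a higher polynomial cost in $H$, $C$ and $A$.

Second, our results are statistical, since Algorithm 1 maintains exponentially many weights. A general polynomial-time algorithm is unlikely, because two hidden states and random action sequences already encode learning parity with noise (compare Mossel and Roch, 2005). It would be useful to identify tractable special cases.

## References

- Agarwal, A., Basu, S., Schnabel, T. and Joachims, T. (2017). Effective evaluation using logged bandit feedback from multiple loggers. *KDD*.
- Amortila, P., Foster, D. and Krishnamurthy, A. (2024). Scalable online exploration via coverability. *ICML*.
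- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Biswas, A. and Zhu, R. (2026). Adaptive budgeted sampling for off-policy evaluation from multiple loggers. arXiv:2611.10095.
- Dann, C., Mansour, Y., Mohri, M., Sekhari, A. and Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Harb, J., Schaul, T., Precup, D. and Bacon, P.-L. (2020). Policy evaluation networks. arXiv:2002.11833.
- Huh, J. S. and Seo, J. (2026). Variational approach to optimal IPS estimator for multi-logger off-policy evaluation. arXiv:2611.11712.
- Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
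- Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Kallus, N., Saito, Y. and Uehara, M. (2020). Optimal off-policy evaluation from multiple logging policies. arXiv:2010.11002.
- Kivinen, J. and Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.*
- Krishnamurthy, A., Li, G. and Sekhari, A. (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Mossel, E. and Roch, S. (2005). Learning nonsingular phylogenies and hidden Markov models. *STOC*.
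- Ng, A. and Jordan, M. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.
- Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.*
- Rust, J. (1997). Using randomization to break the curse of dimensionality. *Econometrica*.
- van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Xie, T., Foster, D., Bai, Y., Jiang, N. and Kakade, S. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $K,\ m,\ n$ | Number of loggers, episodes per logger, total episodes |
| $J_k$ | $J(\pi_k)$ |
| $\lambda,\ W,\ D$ | $\log(3K)$, $\lceil3C\lambda\rceil$, logarithm of the number of automata |
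| $p_h(s\mid x)$ | A jointly measurable density of $P_h(\cdot\mid x)$ with respect to $\mu_h$, valued in $[0,1]$ |
| $\nu_{k,h}(s)$ | $\mathbb E_{\pi_k}[p_h(s\mid x_{h-1})]\in[0,1]$, the density of $s_h$ under $\pi_k$ |

## Appendix B. Proofs

### B.1 Upper Bounds

The following standard fact underlies both the Poisson functional representation (Li and El Gamal, 2018) and soft local times (Popov and Teixeira, 2015). We use the two constructions on the same point process.

**Lemma 1.** Let $\mu$ be a finite measure and $p$ a probability density with respect to $\mu$. Let $\Pi$ be a Poisson process on $\mathcal S\times(0,\infty)$ with intensity $\gamma\,\mu\otimes\mathrm{Leb}$. Almost surely a unique point $(S,V)\in\Pi$ minimizes $v/p(s)$. Denote the minimum by $\tau$. Then $S$ has density $p$, and $\tau$ is exponential with rate $\gamma$ and independent of $S$. Moreover, the *remainder*
$$\{(s,v-\tau p(s)):(s,v)\in\Pi\setminus\{(S,V)\}\}$$
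has the law of $\Pi$ and is independent of $(S,\tau)$.

*Proof.* On $\{p>0\}$, the map $(s,v)\mapsto(s,v/p(s))$ turns $\Pi$ into a rate-$\gamma$ Poisson process on $(0,\infty)$ with iid marks of density $p$. Restart this process at its first arrival and invert the map. The points over $\{p=0\}$ are independent of the others and are not moved. ∎

**Proof of Theorem 1.** The left-hand side depends only on the law of the logs, so we may construct them as we wish. Fix an integer $L\ge1$ and put $\Lambda=L\lambda$. Let $\Pi_1,\dots,\Pi_H$ be independent Poisson processes with intensities $\mu_h\otimes\mathrm{Leb}$.

*Step 1: the logs.* Generate episodes $i=1,\dots,n$ in order. To draw $s_{i,h}$, apply Lemma 1 to the current remainder of $\Pi_h$ with density $p_h(\cdot\mid x_{i,h-1})$. Call the selected point *logged* by episode $i$, and denote the minimum by $\tau_{i,h}$. Actions and returns use independent randomness.

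By induction, after each draw the $H$ remainders are independent Poisson processes, independent of everything drawn so far. Thus the episodes have the required law, and the $\tau_{i,h}$ are iid standard exponential variables independent of the episodes. Define
$$G_{k,h}(s)=\sum_{i\le(k-1)m}\tau_{i,h}\,p_h(s\mid x_{i,h-1}).$$
Condition on the draws made before logger $k$. In their original coordinates, the points of $\Pi_h$ not yet logged then form a Poisson process with intensity $\mu_h\otimes\mathrm{Leb}$ on $\{v>G_{k,h}(s)\}$.

*Step 2: deterministic environments.* Give every point of the original processes an independent uniform color in $[L]$. The color classes $\Pi_h^\ell$ are independent Poisson processes with intensities $L^{-1}\mu_h\otimes\mathrm{Leb}$.

In *environment $\ell$*, the successor of $x_{h-1}$ is the point of $\Pi_h^\ell$ that minimizes $v/p_h(s\mid x_{h-1})$. Run $\pi_k$ in this environment with fresh randomization. Let $F_{k,\ell}$ be the expectation of $\min\{1,\sum_hr_h(x_h)\}$ over that randomization.

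The process $\Pi_h^\ell$ is independent of the run before step $h$. By Lemma 1, the run therefore has the unconditional law of a true trajectory of $\pi_k$. Along such a trajectory $\sum_hr_h(x_h)\le1$ almost surely. Hence $F_{k,1},\dots,F_{k,L}$ are iid in $[0,1]$ with mean $J_k$, and
$$\mathbb E\Big(\frac1L\sum_\ell F_{k,\ell}-J_k\Big)^2\le\frac1{4L}.\tag{2}$$

*Step 3: automata.* Call a point *low* if $v\le\Lambda$. We define $f^\ell\in\mathcal F$ as follows. If some $\Pi_h^\ell$ has more than $W$ low points, $f^\ell$ starts at $\bot$.

Otherwise, its nodes in layer $h$ are the low points of $\Pi_h^\ell$ that are logged by one of the $n$ episodes. Each node carries the index of that episode. The starting node and the successors are those of environment $\ell$, with $\bot$ replacing any point that is not a node. Rewards are $r_h(s,a)$ rounded down to the grid. Unused nodes are filled arbitrarily.

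Couple the run of $\pi_k$ on $f^\ell$ at time $k$ with its run in environment $\ell$. Say that the coupling *fails* if some layer has more than $W$ low points of color $\ell$, or if the run in environment $\ell$ visits a point that is not low or not logged before logger $k$. Unless it fails, the two scores differ only by rounding, hence by at most $1/n$.

Let $\beta_{k,\ell}\in[0,1]$ be the probability of failure over the policy's randomization. Then
$$|f^\ell_k(\pi_k)-F_{k,\ell}|\le\beta_{k,\ell}+1/n.\tag{3}$$

*Step 4: failures are rare.* Define the deterministic sets
$$U_{k,h}=\Big\{s:\ m\sum_{j<k}\nu_{j,h}(s)<4\Lambda\Big\}.$$
A failure implies one of the following four events for some $h$.

(i) *$\Pi_h^\ell$ has more than $W$ low points.* Their number is Poisson with mean at most $C\lambda$. By Chernoff's bound, the probability is at most $\exp\{(e-1)C\lambda-W\}\le e^{-\lambda}$.

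(ii) *The point visited at step $h$ is not low.* Since $p_h\le1$, its height is at most the minimum $\tau$ of Lemma 1, which here is exponential with mean $L$. The probability is at most $e^{-\lambda}$.

(iii) *Some low point of $\Pi_h$ with $s\notin U_{k,h}$ is not logged before logger $k$.* For $p\in[0,1]$ and standard exponential $\tau$, we have $\mathbb Ee^{-\tau p}=1/(1+p)\le1-p/2$. Independence of the episodes gives, for $s\notin U_{k,h}$,
$$\mathbb Ee^{-G_{k,h}(s)}\le\prod_{j<k}\big(1-\nu_{j,h}(s)/2\big)^m\le e^{-2\Lambda}.$$
By Step 1 and the inequality $t_+\le e^t$, the expected number of such points is
$$\int_{U_{k,h}^c}\mathbb E\big(\Lambda-G_{k,h}(s)\big)_+\,d\mu_h(s)\le Ce^{-\Lambda}\le Ce^{-\lambda}.$$

(iv) *The state visited at step $h$ lies in $U_{k,h}$.* By Step 2, this has probability $\int_{U_{k,h}}\nu_{k,h}\,d\mu_h$. We sum over $k$ as in the potential argument of Xie et al. (2023). Since $\nu_{k,h}\le1$, every $s$ satisfies
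$$\sum_k\nu_{k,h}(s)\mathbf 1\{s\in U_{k,h}\}\le4\Lambda/m+1.$$
The probabilities therefore sum over $k$ to at most $C(4\Lambda/m+1)$.

For each $k$ and $h$, events (i)–(iii) have total probability at most $3Ce^{-\lambda}=C/K$. Consequently, for each $\ell$,
$$\sum_k\mathbb E\beta_{k,\ell}\le HC\,(4L\lambda/m+2).\tag{4}$$

*Step 5: conclusion.* Let $w$ be the empirical distribution of $f^1,\dots,f^L$. Combine (2)–(4), using $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $\beta^2\le\beta$ on $[0,1]$. The left-hand side of the theorem is at most
$$\frac3{4L}+\frac{12HC\lambda L}n+\frac{6HC}K+\frac3{n^2}.$$
Take $L=\lceil\frac14\sqrt{n/(HC\lambda)}\rceil$. The first two terms sum to at most $6\sqrt{HC\lambda/n}+12HC\lambda/n$. The claim follows because $n\ge K$ and $\lambda\ge1$. ∎

**Proof of Theorem 2.** Write
$$e_k=\hat J_k(\pi_k)-J_k,\qquad\xi_k=\bar R_k-J_k,\qquad g_k=e_k-\xi_k.$$
Hoeffding's lemma gives
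$$\log\sum_fw_k(f)e^{-\eta g_kf_k(\pi_k)}\le-\eta g_k\hat J_k(\pi_k)+\eta^2g_k^2/8.$$
Summed over $k$, the left-hand sides telescope to $\log\{|\mathcal F|^{-1}\sum_fe^{-\eta\sum_kg_kf_k(\pi_k)}\}$. Keeping a single $f$ in this sum shows that, on every sample path and for every $f$,
$$\sum_kg_k\big(\hat J_k(\pi_k)-f_k(\pi_k)\big)\le\frac D\eta+\frac\eta8\sum_kg_k^2.$$

Average this inequality over the minimizer $w$ in Theorem 1, and put $b_k=\sum_fw(f)f_k(\pi_k)-J_k$. Its left-hand side becomes $\sum_k(e_k-\xi_k)(e_k-b_k)$. Using $e_kb_k\le(e_k^2+b_k^2)/2$, we obtain
$$\frac12\sum_ke_k^2\le\frac12\sum_kb_k^2+\sum_k\xi_ke_k+\max_f\sum_k\xi_k\big(J_k-f_k(\pi_k)\big)+\frac D\eta+\frac\eta8\sum_kg_k^2.\tag{5}$$

The variable $\xi_k$ is centered and independent of the earlier datasets, which determine $e_k$ and every $f_k(\pi_k)$. Thus $\mathbb E\xi_ke_k=0$ and $\mathbb Eg_k^2\le\mathbb Ee_k^2+1/(4m)$.

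For each fixed $f$, Hoeffding's lemma bounds the moment generating function of the sum inside the maximum by $\exp\{t^2K/(8m)\}$. The expected maximum is therefore at most
$$\inf_{t>0}\Big\{\frac Dt+\frac{tK}{8m}\Big\}=\sqrt{\frac{KD}{2m}}.$$

Our choice of $\eta$ gives $\eta/8\le1/4$ and $D/\eta+\eta K/(32m)\le D/2+\sqrt{KD/(8m)}$. Take expectations in (5), rearrange, and multiply by $4/K$:
$$\mathrm{Risk}\le\frac2K\,\mathbb E\sum_kb_k^2+4.25\sqrt{\frac Dn}+\frac{2D}K.$$
By Theorem 1 and (1), the first term is at most $2\sqrt6\sqrt{D/n}+7D/K$. ∎

**Proof of Corollary 1.** By Jensen's inequality, the MSE is at most $K^{-1}\sum_k\mathbb E(\hat J_k(\pi^e)-J(\pi^e))^2$. The tuples $(\pi_1,\dots,\pi_{k-1},\pi^e)$ and $(\pi_1,\dots,\pi_{k-1},\pi_k)$ have the same law. The $k$th summand therefore equals $\mathbb E(\hat J_k(\pi_k)-J_k)^2$. Apply Theorem 2 conditionally on the policies. ∎

### B.2 Lower Bounds

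We may assume that estimates lie in $[0,1]$. We repeatedly use Le Cam's two-point bound. Suppose an estimand takes two values at distance $\Delta$, with probabilities $\omega$ and $1-\omega$, and the two data laws are at total variation (TV) distance $\delta$. Then every estimator has
$$\mathrm{MSE}\ge\omega(1-\omega)\Delta^2(1-\delta).\tag{6}$$
This follows by integrating $\omega t^2+(1-\omega)(t-\Delta)^2\ge\omega(1-\omega)\Delta^2$ against the minimum of the two laws.

We build hard instances with a finite hidden state set $Z$ and then make them fully observed by random relabeling. This device is standard; see Dann et al. (2021), Foster et al. (2022) and Jia et al. (2024).

Fix $N\ge n$. Let $\phi_1,\dots,\phi_H:[N|Z|]\to Z$ be independent and uniform among maps whose fibers all have size $N$. In the *lifted* environment, the hidden state $z_h$ is replaced by a fully observed label drawn uniformly from $\phi_h^{-1}(z_h)$. For each $\phi$ this is an MDP with the same rank. Policies lift by composition with $\phi_h$, and their values are unchanged.

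**Lemma 2.** Let $\psi_h$ be maps on $Z$ whose fiber sizes do not depend on the unknown instance. From the values $\psi_h(z_h)$, the actions and the returns of at most $n$ episodes, one can jointly simulate the lifted episodes and the tables $\psi_h\circ\phi_h$ to within TV distance $Hn^2/N$.

*Proof.* The tables are independent of the hidden episodes, and their law depends only on the fiber sizes. Given the hidden episodes and $\phi$, the labels drawn within each step are all distinct with probability at least $1-Hn^2/N$. This probability does not depend on $\phi$.

Condition on distinctness, the hidden episodes and the tables. The law of the labels is invariant under permutations, applied separately at each step, that preserve the tables. The labels are therefore uniform over distinct labels with the observed table values. This law can be simulated from the stated information. ∎

Since the loss is bounded by one and $N$ is arbitrary, it suffices to bound the Bayes risk of estimators that see only $\psi_h(z_h)$, actions and returns. Averaging then yields one fixed lifted MDP whose risk is at least this bound minus an arbitrarily small amount.

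**Proof of Theorem 3.**

*The environment.* Let $q=\lfloor\log_2(C/3)\rfloor$ and $\mathcal A=\{0,\dots,A-1\}$. A hidden state is either an address $\alpha\in\{0,1\}^q$ or a pair $(u,y)\in\{0,1\}^q\times\{\pm1\}$. There are $3\cdot2^q\le C$ such states. We take $\psi_h$ constant. Starting from the zero address, an episode proceeds as follows.

- Step $j\le q$ writes the parity of the action into bit $j$ of the address.
- At steps $t=q+1,\dots,H-q-1$, action $0$ keeps the address. An action $a\ne0$ at address $\alpha$ *fires the gate* $g=(\alpha,t,a)$. The state then becomes $(u,y)$, with $u$ uniform and $\mathbb E[y\mid u]=Y_g(u)$. Pairs do not change during these steps.
- For $j\in[q]$, action $a$ at step $H-q-1+j$ multiplies $y$ by $(-1)^{au_j}$. Addresses do not change.
- At step $H$, the return is Bernoulli with mean $1/2+y/4$ at a pair, and with mean $1/2$ at an address.

Since $2^q>C/6$ and $H\ge4q+2$, the number of gates is
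$$M=2^q(H-2q-1)(A-1)\ge D_0/24.$$
Let $\pi_{g,b}$ be the fixed action sequence that fires $g$ and plays $b\in\{0,1\}^q$ at steps $H-q,\dots,H-1$. With $\chi_b(u)=(-1)^{b\cdot u}$,
$$J(\pi_{g,b})=\tfrac12+\tfrac14\mathbb E_u[Y_g(u)\chi_b(u)].$$

*The prior.* Fix $\mathcal B\subseteq\{0,1\}^q$ of size $B\ge1$, and $\epsilon>0$ with $\epsilon^2B\le1/16$. Draw independent uniform signs $\sigma_{g,b}$. Let $Y_g$ be $\epsilon\sum_{b\in\mathcal B}\sigma_{g,b}\chi_b$ clipped to $[-1,1]$.

Condition on all signs but $\sigma_{g,b}$, and let $\Delta(u)$ be the change in $Y_g(u)$ when this sign goes from $-1$ to $1$. Then $0\le\chi_b\Delta\le2\epsilon$. The upper bound is attained whenever $X=\epsilon\sum_{b'\in\mathcal B\setminus\{b\}}\sigma_{g,b'}\chi_{b'}$ satisfies $|X|\le3/4$. Since $\mathbb E_uX^2\le1/16$, this has probability at least $8/9$. Hence $J(\pi_{g,b})$ changes by at least $\epsilon/4$.

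By Parseval's identity, the squared changes of all the $J(\pi_{g,b'})$ sum to at most $\epsilon^2/4$. Other gates are unaffected. Suppose the estimator sees at most $T$ episodes of each $\pi_{g,b'}$, where $T\epsilon^2\le1/16$. Bernoulli laws with means $p,p'\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(p-p')^2$. The two data laws therefore have KL divergence at most $1/12$, and TV distance at most $1/4$ by Pinsker's inequality. By (6),
$$\text{the Bayes MSE for }J(\pi_{g,b})\text{ is at least }\epsilon^2/128.\tag{7}$$

*The first term.* Take $B=1$ and $\epsilon=1/4$. Let $\min\{K,M\}$ loggers be policies $\pi_{g,b}$ with distinct gates and $b\in\mathcal B$, and let the others never fire. A leave-one-out estimator sees no episode of the relevant gate, so (7) applies with $T=0$. The risk is at least a constant times $\min\{1,M/K\}$. This proves the theorem when $K\le M$ or $\sqrt{M/n}\le M/K$.

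*The second term.* In the remaining case, $1\le\sqrt{n/M}\le K/M$. Take
$$B=\min\{\lfloor\sqrt{n/M}\rfloor,2^q\},\qquad\epsilon^2=\frac{MB}{16n}.$$
Assign each of the $MB\le K$ policies $\pi_{g,b}$ with $b\in\mathcal B$ to $\lfloor K/(MB)\rfloor$ loggers. This accounts for at least half of the loggers, and we let the others never fire.

We have $\epsilon^2B\le1/16$, and we may take $T=n/(MB)$. By (7), the risk is at least $\epsilon^2/256$. This is at least a constant times $\min\{\sqrt{D_0/n},CD_0/n\}$. Lemma 2 completes the proof. ∎

**Proof of Theorem 4.** Let $\mathcal A=\mathbb Z_3$. The hidden state is $(z_h,\sigma_h)$, where $z_h\in\mathbb Z_3$ and $\sigma_h$ is a fresh uniform permutation of $\mathbb Z_3$. Set
$$z_1=0,\qquad z_{h+1}=z_h+\sigma_h^{-1}(a_h),\qquad R=\mathbf 1\{z_{H+1}=0\}.$$
There are only three next-state distributions, so the rank is three.

For $b\in\mathbb Z_3^H$, let $\pi_b$ play $\sigma_h(b_h)$. Then $J(\pi_b)=\mathbf 1\{\sum_hb_h=0\}$. Draw the policies by drawing $b$ uniformly. Marginally, each logged action is uniform given the past, which is the first claim. The second follows because the uniform policy gives probability at least $1/9$ to each reachable pair $(z_h,a_h)$, independently of $\sigma_h$.

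Write $\pi^e=\pi_{b^e}$ and $\theta=\sum_hb^e_h$. Take $\psi_h(z,\sigma)=\sigma(b_h^e)$. Its fiber sizes do not depend on $b^e$, and the tables $\psi_h\circ\phi_h$ are exactly the lifted evaluation policy.

Consider an episode with logger $\pi_b$. The vector $\delta=b-b^e$ is uniform and independent of $b^e$. The estimator sees the pairs $(\sigma_h(b_h^e),\sigma_h(b_h))$ and the return $R=\mathbf 1\{\theta+\sum_h\delta_h=0\}$.

A pair is uniform among equal pairs if $\delta_h=0$, and uniform among unequal pairs if $\delta_h=\pm1$. Thus the pairs reveal only $I=\{h:\delta_h\ne0\}$. Given the pairs, $\sum_h\delta_h$ is a sum of $|I|$ independent signs modulo three.

By induction on $|I|$, this sum takes the two nonzero values with equal probability, and its probability at zero differs from that probability by $(-1/2)^{|I|}$. So $\theta=1$ and $\theta=2$ give the same law for an episode. Its TV distance from the law under $\theta=0$ is $\mathbb E2^{-|I|}=(2/3)^H$.

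For $K$ episodes the distance is at most $1/4$. By (6) with $\omega=1/3$, the Bayes MSE is at least $1/6$. Apply Lemma 2. ∎

**Proof of Theorem 5.** Let $\mathcal A=\mathbb Z_3$. The hidden state is $(\sigma,z_h)$. Here $\sigma=(\sigma_{k,h})_{k\le K,\,h\le H}$ is an array of permutations of $\mathbb Z_3$, drawn afresh at the start of each episode and then kept fixed. Set
$$z_1=0,\qquad z_{h+1}=a_h,\qquad R=\mathbf 1\{a_H=1\}.$$
Policy $\pi_k$ plays $\sigma_{k,h}(z_h)$.

The instance is indexed by independent uniform bits $\theta_1,\dots,\theta_K$. Given these, the rows of $\sigma$ are independent, and row $k$ is uniform subject to
$$\sigma_{k,H}\circ\dots\circ\sigma_{k,1}(0)=\theta_k.$$
Thus $J(\pi_k)=\theta_k$. Under any policy, the state distribution is dominated by the law of $\sigma$ times counting measure on $\mathbb Z_3$. This measure has mass three, and lifting preserves the domination.

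Take $\psi_h(\sigma,z)=(\sigma_{k,h}(z))_{k\le K}$, so that the tables specify all the lifted policies.

Fix $k$ and condition on the other bits. In an episode of another logger, condition also on the other rows. These determine the actions, the return and $z_1,\dots,z_H$. The only remaining data are $y_h=\sigma_{k,h}(z_h)$ for $h\in[H]$.

First suppose that row $k$ is uniform with no constraint. Then $y$ is uniform on $\mathbb Z_3^H$. We claim that, given $y$, the law of $\sigma_{k,h}\circ\dots\circ\sigma_{k,1}(0)$ is $(1-\kappa_h)\mathrm{Unif}+\kappa_h\delta_{y_h}$, where $\delta_y$ is a point mass and
$$\kappa_1=1,\qquad\kappa_{h+1}=\begin{cases}\kappa_h,&y_h=z_{h+1},\\-\kappa_h/2,&y_h\ne z_{h+1}.\end{cases}$$
The case $h=1$ holds because $z_1=0$. For the induction step, the permutations are independent given $y$, and $\sigma_{k,h+1}$ preserves the uniform law. It maps $z_{h+1}$ to $y_{h+1}$, and it maps any other point to the law $\frac32\mathrm{Unif}-\frac12\delta_{y_{h+1}}$. This proves the claim.

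Now impose the constraint. By Bayes' rule, the density of $y$ relative to the uniform law is
$$1-\kappa_H+3\kappa_H\mathbf 1\{y_H=\theta_k\}.$$
Under the uniform law, $\kappa_H$ is independent of $y_H$. The TV distance between $\theta_k=0$ and $\theta_k=1$ in one episode is therefore $\mathbb E|\kappa_H|=(2/3)^{H-1}$.

Over all episodes available to the estimator, the distance is at most $1/4$. By (6), the Bayes MSE is at least $3/16$ for every $k$. Apply Lemma 2. ∎
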